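# On Deterministic Reward Binarisation and Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Catt, Hutter and Veness showed that the rewards of an MDP can be replaced by freshly drawn random bits without changing its values. We ask how much of this survives when each entry of the reward table must be a fixed 0 or 1, chosen with knowledge of the dynamics. The values of all policies cannot then be preserved, even approximately, but the optimal values can. For every finite discounted problem with a monotone Bellman operator, some binary table changes the unnormalised value function by at most $g\log_2(2n)$. Here $n$ is the number of non-binary entries and $g$ is the largest effect of one such entry on its own value. Over all these operators, with effective horizon $H$ and $2\le g\le H$, the worst-case error is $\min\{H,g\log n\}$ up to a factor $O(\log\log\log n)$. The lower bound also holds for robust MDPs with state rewards and a sufficiently long horizon. For ordinary MDPs it remains open. For a single stationary policy we obtain error $O(g\log 2H)$, whatever the number of states.

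**Keywords:** reward, binarisation, rounding, MDP, robust MDP, discrepancy, lower bounds

## 1. Introduction

A reward $r\in[0,1]$ can be binarised by tossing a coin of bias $r$ each time it is earned. This device appears in the bandit literature [AG12]. Catt, Hutter and Veness [CHV22, Theorem 7] show that random bits preserve the value of every reward-independent policy in a class of environments that includes MDPs. The price is that a deterministic reward becomes noisy.

In this paper we ask whether the coin can be removed. We keep the states, transitions and discount, and replace the reward table by a table of zeros and ones.

The obvious methods fail. Consider a long chain in which each state has two actions of reward $1/2$, both leading to the next state, and let $H=1/(1-\gamma)$. Thresholding moves the optimal value by about $H/2$. Tossing each coin once and keeping the outcome moves it by about $H/4$ on average, because the agent selects the lucky action. Without cycles there is a classical remedy: work backwards and let each entry cancel the error it inherits, as in error diffusion [FS76]. With cycles no such order exists.

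We show that cycles cost at most a logarithmic factor, and that for general Bellman operators nearly all of this factor is necessary. Table 1 lists the results. In an MDP, $g$ is at most the discounted number of visits to a single state-action pair.

| Quantity to preserve | Error of the best binary table | Result |
|---|---|---|
| Values of all policies in an MDP | can be $\Omega(H)$ with $g=1$ | Proposition 5 |
| Value function of any monotone Bellman operator | at most $g\log_2(2n)$ | Theorem 9 |
| Optimal values of a robust MDP with state rewards and long horizon | can be $\Omega(g\log n/\log\log\log n)$ | Theorem 11 |
| Values of one stationary policy | $O(g\log 2H)$ | Theorem 13 |

Table 1: Deterministic reward binarisation

For one policy, values are linear in the rewards, and the problem is one of linear discrepancy [LSV86]. The closest general result we know is that of Jiang and Reis [JR22]. They bound the hereditary discrepancy of an $n\times n$ matrix by $O(\log n)$ times its determinant lower bound. That lower bound is at least $g$ here, so this route gives nothing better than order $g\log n$. Theorem 13 removes the dependence on $n$.

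Optimal values are nonlinear in the rewards, and Proposition 5 shows that they cannot be handled by controlling every policy separately. We know of no earlier rounding theorem for them.

Several ideas are borrowed. Fixing half of the entries per round is the partial colouring method [Bec81]. Each round solves a double obstacle problem, as in stopping games [Dyn69], and is analysed by varying one random parameter at a time, as in the isolation lemma [MVV87]. The nested cycles in our lower bound were suggested by the counterexample to Beck's three permutations conjecture [NNN12].

## 2. Background

**Setup.** Let $X$ be a finite set of *entries*, usually states or state-action pairs. A *table* is a vector $b\in[0,1]^X$. We fix a discount $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1_Y$ is the indicator of $Y$.

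**Value Functions.** We use only two properties of the Bellman operator.

**Definition 1 (Backup)** *A backup is a monotone map $T:\mathbb R^X\to\mathbb R^X$ with $T(f+c)\le Tf+\gamma c$ for all $f$ and all constants $c\ge0$. The value function $Q_b$ of a table $b$ is the solution of*
$$Q_b=b+TQ_b .$$

A backup is a $\gamma$-contraction, so $Q_b$ exists and is unique. Any two tables satisfy $\|Q_b-Q_{b'}\|\le H$.

**MDPs and Robust MDPs.** A stationary policy has the backup $Tf=\gamma Pf$, where $P$ is its transition matrix. The optimal action values of an MDP come from
$$(Tf)(s,a)=\gamma\sum_{s'}P(s'|s,a)\max_{a'}f(s',a').$$
A robust MDP [Iye05] has a finite set $\mathcal P(s,a)$ of possible transition laws for each pair, and the agent plans against the worst. With rewards on states, its backup is
$$(Tf)(s)=\gamma\max_a\min_{P\in\mathcal P(s,a)}\sum_{s'}P(s')f(s').$$
The log-sum-exp operators of planning as inference are also backups.

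## 3. Deterministic Binary Reward Formulation

Fix a backup and a true reward table $r$. Call an entry of a table *fractional* if its reward lies in $(0,1)$. Let $X_r$ be the set of fractional entries of $r$, and assume $n:=|X_r|\ge1$.

A table is *admissible* if it agrees with $r$ outside $X_r$. A *rounding* of $r$ is an admissible binary table. Our upper bounds produce roundings, while Proposition 5 and Theorem 11 hold against all binary tables.

**Definition 2 (Influence)** *Let $b[x\leftarrow t]$ be $b$ with entry $x$ set to $t$. The influence is*
$$g:=\max_{x\in X_r}\ \max_{b\text{ admissible}}\ \big(Q_{b[x\leftarrow1]}(x)-Q_{b[x\leftarrow0]}(x)\big).$$

We always have $1\le g\le H$. Some dependence on $g$ is unavoidable. In any MDP, the table $r=\frac12\mathbf 1_{\{x\}}$ has two roundings, and both miss the optimal value at $x$ by $g/2$.

**Proposition 3** *For the optimal values of an MDP, $g\le\max_{x,\pi}G_\pi(x)$, where $G_\pi(x)$ is the expected discounted number of visits to $x$ under $\pi$, starting from $x$. In particular, $g\le1+H/\ell$ if no state can recur in fewer than $\ell$ steps, or if all transition probabilities are at most $1/\ell$.*

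**Proof** A policy $\pi$ that is optimal for $b[x\leftarrow1]$ loses exactly $G_\pi(x)$ at $x$ when the table becomes $b[x\leftarrow0]$. This gives the first claim. In the two special cases, $G_\pi(x)$ is at most $\sum_{j\ge0}\gamma^{j\ell}$ and $1+\sum_{t\ge1}\gamma^t/\ell$ respectively. Both are at most $1+H/\ell$. ■

Our main tool is a maximum principle.

**Lemma 4** *If $Q_b-Q_{b'}$ attains a positive maximum at $x$, then $b(x)>b'(x)$. In particular, $Q_b$ is monotone in $b$.*

**Proof** Let $M>0$ be the maximum. Then $TQ_b\le TQ_{b'}+\gamma M$, so $M\le b(x)-b'(x)+\gamma M$. ■

## 4. Value Function Results

### 4.1 Impossibility of preserving every policy

Random bits preserve optimal values and optimal policies together [CHV22, Theorem 7 and Corollary 8]. A fixed table cannot.

**Proposition 5** *For every $\gamma\ge1/2$ there is a deterministic MDP with $g=1$ and the following property. If $b$ is any binary table and $E$ is its error in the optimal action values, then every policy optimal for $b$ loses at least $H/20-2E$ under $r$ from the initial state.*

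**Proof** Take states $0,\dots,L$ with $\gamma^L\le1/5$, starting at $0$. State $L$ is absorbing, with one action of reward $0$. From $i<L$ the agent may step to $i+1$ for reward $1/4$, or jump to any $j>i$ for reward $0$. No fractional entry can recur, so $g=1$. Writing $V$ for optimal state values, we have $V_r(0)\ge H/5$.

If $b$ pays $1$ at $L$, then $E\ge H$ and we are done. Otherwise take any $b$-optimal trajectory from $0$, and let $t^*$ be the first time from which it collects no more ones. Its state at that time has $V_b=0$, and hence $V_r\le E$.

Before $t^*$ the trajectory never has two consecutive zeros, since a single jump would bring the remaining positive return forward. Thus
$$\sum_{t<t^*}\gamma^t\le(1+1/\gamma)V_b(0)\le3(V_r(0)+E).$$
Its true return is therefore at most $\frac34(V_r(0)+E)+E$, and its loss is at least $V_r(0)/4-2E$. ■

If a table preserved the action values of all policies to within $E'$, then $E\le E'$ and the loss would be at most $2E'$. Hence $E'\ge H/80$.

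### 4.2 Possibility of preserving the value function

We give each fractional entry a target value, and let it adjust its own reward to come as close to the target as possible. An entry that cannot reach its target is pushed to $0$ or $1$.

**Definition 6 (Threshold step)** *Let $b$ be admissible with fractional set $Y$, and let $\theta\in\mathbb R^Y$. Define*
$$(\Phi f)(x):=\begin{cases}\operatorname{median}\{(Tf)(x),\ Q_b(x)+\theta_x,\ 1+(Tf)(x)\}&x\in Y,\\ b(x)+(Tf)(x)&x\notin Y.\end{cases}$$
*Let $f^\theta$ be the fixed point of $\Phi$, and put $b^\theta:=f^\theta-Tf^\theta$.*

The map $\Phi$ is a $\gamma$-contraction and is Lipschitz in $\theta$. So $f^\theta$ is well defined and continuous in $\theta$. The vector $b^\theta$ is a table, it agrees with $b$ outside $Y$, and its value function is $f^\theta$. For $x\in Y$,
$$\begin{aligned}b^\theta(x)>0&\ \Longrightarrow\ f^\theta(x)\le Q_b(x)+\theta_x,\\ b^\theta(x)<1&\ \Longrightarrow\ f^\theta(x)\ge Q_b(x)+\theta_x.\end{aligned}\tag{1}$$

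**Lemma 7** $\|f^\theta-Q_b\|\le\|\theta\|$.

**Proof** Suppose $f^\theta-Q_b$ has a positive maximum at $x$. Lemma 4 gives $b^\theta(x)>b(x)$, so $x\in Y$ and $b^\theta(x)>0$. By (1), the maximum is at most $\theta_x$. The other direction is symmetric. ■

**Lemma 8** *Fix $x\in Y$ and all thresholds except $\theta_x$. The values of $\theta_x$ for which $b^\theta(x)$ is fractional lie in an interval of length $g$.*

**Proof** Let $t'<t''$ be two such values, with tables $b',b''$ and value functions $f',f''$. By (1), $f''(x)-f'(x)=t''-t'$.

Put $c=b'[x\leftarrow1]$. We claim that $f''\le Q_c$. Otherwise $f''-Q_c$ has a positive maximum at some $y$, and Lemma 4 gives $b''(y)>c(y)$. Then $y\ne x$, so $b''(y)>b'(y)$ and $y\in Y$. Now (1) gives
$$f''(y)\le Q_b(y)+\theta_y\le f'(y)\le Q_c(y),$$
a contradiction. Therefore $t''-t'\le Q_c(x)-Q_{b'}(x)\le g$. ■

**Theorem 9** *For every backup and every table $r$ there is a rounding $b$ with*
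$$\|Q_b-Q_r\|\le g\log_2(2n).$$

**Proof** Start from $r$, and draw the thresholds independently and uniformly from $[-g,g]$. By Lemma 8, each fractional entry stays fractional with probability at most $1/2$. So some choice of thresholds leaves at most half of them fractional. By Lemma 7, it moves the value function by at most $g$. Repeat with the new table. After $\lfloor\log_2n\rfloor+1$ steps no fractional entry remains. ■

The proof gives a randomised procedure. With $j=\lceil\log_2(n/\delta)\rceil$ random steps, each a single fixed-point computation, it returns a rounding of error at most $gj$ with probability at least $1-\delta$.

**Corollary 10** *Let an MDP with states $\mathcal S$ and actions $\mathcal A$ satisfy either condition in Proposition 3. Then some rounding changes its normalised optimal action values $(1-\gamma)Q$ by at most $(1/H+1/\ell)\log_2(2|\mathcal S||\mathcal A|)$.*

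## 5. The case of robust agents

One might expect a more careful procedure to avoid paying $g$ in every round. We now show that in general almost every round must be paid for.

**Theorem 11** *Let $k\ge2$ be an integer, let $m$ be the least odd integer with $2^m\ge2k$, and let $\alpha\ge1$.*

*(i) For every $H\ge\alpha k$ there is a backup on $n=m^k$ entries such that $r\equiv1/2$ has influence at most $2\alpha$, and every binary table $b$ satisfies*
$$\|Q_b-Q_r\|\ge\alpha k/8.$$

*(ii) If $H\ge\alpha k^2$, the same bounds hold for a robust MDP with state rewards. It has $n$ states of reward $1/2$ and two absorbing states of rewards $0$ and $1$.*

Proof idea: the entries are the leaves of a tree, and each vertex carries the majority sign of its children. The children of a vertex form an odd cycle, and each child's values are shifted in the direction of the next child's sign. Some two consecutive children share the majority sign, so along one branch the shifts accumulate. Feedback around a cycle is damped by $2^{-m}$, which keeps the influence small. The full proof is in Appendix A.1.

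Let $\mathcal E(n,g,H)$ be the supremum of the error of the best binary table, over all backups with horizon $H$ and all tables with at most $n$ fractional entries and influence at most $g$.

**Corollary 12** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2\le g\le H$,*
$$c\min\Big\{H,\ \frac{g\log n}{\log\log\log n}\Big\}\le\mathcal E(n,g,H)\le\min\{H,\ g\log_2(2n)\}.$$

**Proof** The upper bound follows from Theorem 9. For the lower bound, take $\alpha=g/2$ and the largest $k$ with $\alpha k\le H$ and $m^k\le n$. Since $m=\Theta(\log k)$, the second constraint permits $k$ of order $\log n/\log\log\log n$. ■

In particular, taking $\alpha=1$ and $H=k$ gives a normalised error of at least $1/8$, although no entry has normalised influence above $2/H$.

## 6. The case of a fixed policy

When the backup is linear, the size of the problem does not matter.

**Theorem 13** *Let $Tf=\gamma Pf$ for a stochastic matrix $P$. Every table $r$ has a rounding $b$ with*
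$$\|Q_b-Q_r\|\le g\big(512\lceil\log_{4/3}H\rceil+3\big).$$

Proof idea: we choose thresholds so that consecutive fractional entries on a trajectory usually have very different targets. A second-moment bound then shows that a constant fraction of the visits become binary in each round. The full proof is in Appendix A.2.

No bound of order $g\log H$ holds for robust MDPs. Theorem 11(ii) with $\alpha=1$ and $H=k^2$ gives $g\le2$ and error at least $\sqrt H/8$.

## 7. Discussion and Future work

Theorem 9 applies to ordinary MDPs, but Theorem 11 does not. Its construction uses minima, whereas the ordinary optimality backup is convex. Whether error $O(g)$ is always attainable in an ordinary MDP is open, even for a single policy.

The factor $\log\log\log n$ in Corollary 12 comes from using cycles of length about $\log k$ to suppress feedback. We do not know whether it can be removed.

Our roundings depend on the dynamics. A Bayesian agent would need one table for a whole class of environments, and it would be useful to know how the error grows with the size of that class.

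## 8. Conclusion

The randomness in single-bit binarisation is necessary if the values of all policies are to be preserved on the original state space. A single value function, optimal or otherwise, can be preserved by a fixed binary table to within $g\log_2(2n)$. Over all monotone Bellman operators, this bound and the trivial bound $H$ together are optimal up to a triple logarithm.

## Appendix A.

### A.1 Proof of Theorem 11

Indices $i$ are taken modulo $m$. We repeatedly use the following observation.

$(*)$ If $d\in\{-1,0,1\}^m$ has positive sum, then some $i$ has $d_i=1$ and $d_{i+1}\ge0$.

Indeed, otherwise every $1$ is followed by a $-1$, and the sum is at most zero.

**The majority gate.** Let $\mathcal Y$ consist of the zero vector and all $p\in\{-1,1\}^m$ with positive sum. For $z\in\mathbb R^m$, define
$$F(z):=\max_{p\in\mathcal Y}\ \min_{i:\,p_i\ge0}\ \big(z_i-p_{i+1}/4\big).$$
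This function is monotone, and $F(z+c)=F(z)+c$ for every constant $c$. Also $F(0)=0$: the choice $p=0$ gives $0$, and every other choice gives $-1/4$ by $(*)$.

**Lemma 14** *Let $y\in\{-1,1\}^m$ have majority sign $\sigma$. If $z_i=\varphi_i+y_{i+1}/4$ and $y_i\varphi_i\ge3/4$ for all $i$, then $\sigma F(z)\ge3/4$.*

**Proof** If $\sigma=1$, the choice $p=y$ gives $F(z)\ge\min_{i:y_i=1}\varphi_i\ge3/4$.

Let $\sigma=-1$. For $p\ne0$, apply $(*)$ to $(p-y)/2$. This gives an $i$ with $p_i=1$, $y_i=-1$ and $p_{i+1}\ge y_{i+1}$. Hence $z_i-p_{i+1}/4\le\varphi_i\le-3/4$. For $p=0$, apply $(*)$ to $-y$. This gives an $i$ with $y_i=y_{i+1}=-1$, so $z_i\le-1$. ■

**The tree.** Let $X$ be the set of leaves of the complete $m$-ary tree of depth $k$. Write $vi$ for the $i$th child of $v$. Given $u\in\mathbb R^X$, define from the leaves upwards
$$Z_x:=u(x)\quad(x\in X),\qquad Z_v:=F(Z_{v1},\dots,Z_{vm}).$$
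Then define from the root downwards
$$W_{\rm root}:=0,\qquad W_{vi}:=\operatorname{median}\Big\{W_v-\tfrac14,\ \tfrac12\big(W_v+Z_{v(i+1)}\big),\ W_v+\tfrac14\Big\}.\tag{2}$$
Let $W(u):=(W_x)_{x\in X}$. By induction, $W$ is monotone, $W(0)=0$, and $W(u+c)\le W(u)+c$ for $c\ge0$.

Put $\kappa=1-1/k$. For $e\in[-1,1]^X$, let $u_e$ be the unique solution of
$$u=e+\kappa W(u).\tag{3}$$
Note that $u_0=0$.

**Lemma 15** *If $e\in\{-1,1\}^X$, then $\|u_e\|\ge k/4$.*

**Proof** We exhibit the solution. Set $y_x=e(x)$ at the leaves, and let $y_v$ be the majority sign of the children of $v$. Define
$$w_{\rm root}=0,\qquad w_{vi}=w_v+y_{v(i+1)}/4,\qquad u(x)=e(x)+\kappa w_x.$$

We claim that, for this $u$, every vertex satisfies $y_v(Z_v-w_v)\ge3/4$. At a leaf, $Z_x-w_x=e(x)-w_x/k$ and $|w_x|\le k/4$, so the claim holds. At an internal vertex,
$$Z_{vi}-w_v=(Z_{vi}-w_{vi})+y_{v(i+1)}/4,\tag{4}$$
so the claim passes from the children to $v$ by Lemma 14.

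The claim and (4) give $y_{vi}(Z_{vi}-w_v)\ge1/2$ for all $i$. Hence, if $W_v=w_v$, the median in (2) equals $w_v+y_{v(i+1)}/4=w_{vi}$. By induction from the root, $W_v=w_v$ everywhere. So $u$ solves (3), and $u=u_e$.

By $(*)$, each internal vertex $v$ has a child with $y_{vi}=y_{v(i+1)}=y_v$. Following such children from the root leads to a leaf $x$ with $w_x=e(x)k/4$. There $|u(x)|=1+(k-1)/4\ge k/4$. ■

**Lemma 16** *If $e,e'\in[-1,1]^X$ differ only at $x$, with $e(x)=-1$ and $e'(x)=1$, then $u_{e'}(x)\le u_e(x)+4$.*

**Proof** Call the vertices on the path from the root to $x$ *marked*, including both ends. Define $\omega_v\in[0,1]$ from the root downwards, with $\omega_{\rm root}=0$. The children of an unmarked vertex inherit its value. If $v$ has the marked child $vj$, set
$$\omega_{v(j-t)}=\omega_v+2^{-t}(1-\omega_v),\qquad t=1,\dots,m.$$
The case $t=m$ is the marked child itself. Therefore
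$$\omega_x=1-(1-2^{-m})^k\le k2^{-m}\le1/2.$$

Let $h_v=1$ if $v$ is marked, and $h_v=\omega_v$ otherwise. These definitions give, for all internal $v$ and all $i$,
$$h_{vi}\le h_v,\qquad \omega_{vi}=\tfrac12\big(\omega_v+h_{v(i+1)}\big)\ge\omega_v.$$

Now add $4h$ to $u_e$ at the leaves. By the first relation, each $Z_v$ rises by at most $4h_v$. By the second relation and (2), each $W_v$ rises by at most $4\omega_v$. Consequently, on $X$,
$$e'+\kappa W(u_e+4h)\le u_e+2\cdot\mathbf 1_{\{x\}}+4\omega\le u_e+4h.$$
Iterating the monotone contraction $u\mapsto e'+\kappa W(u)$ from $u_e+4h$ gives $u_{e'}\le u_e+4h$. Finally, $h_x=1$. ■

**Proof of Theorem 11(i).** Write $\tilde f=f-H/2$, and define
$$Tf:=\frac{\gamma H}2+\Big(1-\frac1\alpha\Big)\tilde f+\frac\kappa2\,W\Big(\frac{2\tilde f}\alpha\Big).\tag{5}$$
This map is monotone. Adding $c\ge0$ to $f$ raises $Tf$ by at most $(1-\frac1{\alpha k})c\le\gamma c$, so $T$ is a backup.

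Since $\gamma H=H-1$, the equation $f=b+Tf$ is equivalent to (3) with $u=2\tilde f/\alpha$ and $e=2b-1$. Hence
$$Q_b=\frac H2+\frac\alpha2\,u_{2b-1}.$$
In particular $Q_r\equiv H/2$. Lemma 15 gives the error bound, and Lemma 16 gives $g\le2\alpha$. ■

**Proof of Theorem 11(ii).** Each $W_x$ is built from the coordinates of $u$ and from $0$ by taking maxima, minima and averages, and by adding constants. By distributivity, it is a finite maximum of finite minima of affine functions of $u$. Their coefficients are nonnegative and sum to at most $1$. Their constant terms have size at most $k/2$, since each of the $k$ upward and $k$ downward levels adds at most $1/4$.

By (5), $(Tf)(x)$ is therefore a finite maximum of finite minima of expressions
$$\frac{\gamma H}2+c+p\cdot\tilde f,\qquad p\ge0,\quad \|p\|_1\le1-\frac1{\alpha k},\quad |c|\le\frac{k-1}4.\tag{6}$$

Add absorbing states $\top$ and $\bot$ with rewards $1$ and $0$, and thus values $H$ and $0$. For each expression (6), put $\rho=1-\|p\|_1/\gamma$ and define
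$$P(y)=\frac{p(y)}\gamma\quad(y\in X),\qquad P(\top)=\frac\rho2+\frac c{\gamma H},\qquad P(\bot)=\frac\rho2-\frac c{\gamma H}.$$
This is a probability distribution, because
$$\gamma H\rho\ge\frac H{\alpha k}-1\ge k-1\ge2|c|.$$
When $f(\top)=H$ and $f(\bot)=0$, the quantity $\gamma\sum_yP(y)f(y)$ equals (6).

Let the outer maximum index the actions at $x$, and let the inner minimum index $\mathcal P(x,a)$. For every admissible table, this robust MDP has the same values on $X$ as in part (i). A binary table that changes the reward of $\top$ or $\bot$ has error $H\ge\alpha k/8$ at that state. ■

### A.2 Proof of Theorem 13

View discounting as killing the chain with probability $1-\gamma$ after each step. The expected lifetime is $H$. The influence of an entry $x$ is the expected number of visits to $x$ starting from $x$.

Let $b$ be admissible with fractional set $Y\neq\emptyset$. For $x,y\in Y$, let $J(x,y)$ be the probability that the chain started at $x$ enters $Y\setminus\{x\}$, and first does so at $y$. The matrix $J$ is substochastic with zero diagonal. Put
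$$N=\sum_{t\ge0}J^t,\qquad \tau(Y)=\|N\mathbf 1\|.$$
Thus $\tau(Y)$ is the largest expected length of the sequence of visits to $Y$, after deleting consecutive repetitions. In particular $\tau(Y)\le H$. Set $\tau(\emptyset)=0$.

Let $b'$ be a table that agrees with $b$ outside $Y$, and let $u$ be the restriction of $Q_{b'}-Q_b$ to $Y$. Splitting a trajectory from $x$ at its first entry into $Y\setminus\{x\}$ gives
$$u(x)=a_x\big(b'(x)-b(x)\big)+(Ju)(x),$$
where $a_x\le g$ is the expected number of visits to $x$ before that entry. Hence
$$\|u-Ju\|\le g.\tag{7}$$

**Choosing the thresholds.** We use a weighted form of the two-pass colouring in [KOS+17]. Order $Y$. Going forwards, give each $x$ the one of four labels that has the least $J(x,\cdot)$-weight among earlier entries. Going backwards, give it a second label in the same way, using later entries. The pairs of labels form 16 colours, and each $x$ places $J$-weight at most $1/4$ on its own colour.

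Put $K=64g$. Assign the colours distinct thresholds in $[-8K,8K]$, spaced $K$ apart, and take $b'=b^\theta$. Let $Y'$ be its fractional set. Lemma 7 gives $\|Q_{b'}-Q_b\|\le8K$, and (1) gives $u=\theta$ on $Y'$.

**Progress in one round.** Define $v(x)=\sum_yJ(x,y)(u(y)-u(x))^2$. Using $J\mathbf 1\le\mathbf 1$ and (7),
$$v\le J(u^2)-u^2+2u(u-Ju)\le(J-I)(u^2)+16Kg.$$
Since $N(J-I)=-I$, it follows that
$$Nv\le16Kg\,\tau(Y)=K^2\tau(Y)/4.$$

Entries of $Y'$ with different colours have $u$-values at least $K$ apart. So $J\mathbf 1_{Y'}\le1/4+v/K^2$ on $Y'$. Outside $Y'$ we have $J\mathbf 1_{Y'}\le1$. On all of $Y$, therefore,
$$\mathbf 1_{Y'}+J\mathbf 1_{Y'}\le\tfrac54+v/K^2.$$
Multiplying by $N$ and using $NJ=N-I$ gives
$$2N\mathbf 1_{Y'}\le1+\tfrac32\tau(Y).$$

With consecutive repetitions deleted from both, the sequence of visits to $Y'$ is a subsequence of the sequence of visits to $Y$. Hence
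$$\tau(Y')\le\|N\mathbf 1_{Y'}\|\le\tfrac34\tau(Y)+\tfrac12.$$

**Finishing.** Each round moves the value function by at most $8K=512g$, and satisfies $\tau(Y')-2\le\frac34(\tau(Y)-2)$. After at most $\lceil\log_{4/3}H\rceil$ rounds, the remaining fractional set has $\tau\le3$.

Round that set arbitrarily. By (7), the resulting change $u=N(u-Ju)$ has size at most $3g$ on the set. By Lemma 4, it is no larger elsewhere. Adding the errors of all rounds proves the theorem. ■
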